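# High-Dimensional Differentially Private EM Algorithm: Exact Minimax Rates under Pure and Approximate Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expectation-maximization (EM) algorithm under $(\epsilon,\delta)$-differential privacy when the parameter is an $s$-sparse vector in $\mathbb R^d$. Zhang and Zhang (2021) bounded the cost of privacy by $s\log d\sqrt{\log(1/\delta)}\log^{3/2}n/(n\epsilon)$. We design a new private M-step and prove a general convergence theorem for it. For the Gaussian mixture, the mixture of regressions and regression with missing covariates, we show that the minimax risk near the initial value is, up to constant factors,
$$\sqrt{\frac{s\log d}{n}}+\frac{s+\sqrt s\,\Lambda}{n\epsilon},\qquad \Lambda=\min\Big\{\log\tfrac1\delta,\ \sqrt{\log\tfrac1\delta\cdot\log d},\ \sqrt s\log d\Big\}.$$
The result includes $\delta=0$ and needs no lower bound on the nonzero coefficients. The optimal algorithm takes time $\mathrm{poly}(n)\,d^{O(s)}$. A variant running in time $\mathrm{poly}(n,d,1/\delta)$ loses at most a factor $\sqrt{\log(1/\delta)}$ in the privacy term.

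## 1 Introduction

Mixture models and missing-data models are often fitted to medical, genetic and financial records. Differential privacy (DP) limits what the fitted model can reveal about any one record. A basic statistical question is how much accuracy this protection costs.

Zhang and Zhang (2021) studied this question for the EM algorithm with a sparse parameter. Their main result (Theorem 3.8 there) starts from a good initial value and applies noisy hard thresholding in each M-step. For the Gaussian mixture it gives an error of order
$$\sqrt{\frac{s\log d\,\log n}{n}}+\frac{s\log d\,\sqrt{\log(1/\delta)}\,\log^{3/2}n}{n\epsilon}.\tag{1}$$
We replace (1) by the exact rate. Our contributions are the following.

- We prove a general theorem for a new DP EM algorithm (Theorem 3.7). Its bound has no factor $\log n$ and no additive truncation error, and it allows $\delta=0$.
- In the three models considered by Zhang and Zhang, the cost of privacy becomes $(s+\sqrt s\Lambda)/(n\epsilon)$ (Theorem 4.2). We prove a matching lower bound (Proposition 4.3). When $s\ge\log^2(1/\delta)$ the cost is $s/(n\epsilon)$, the same as if the support were known. In that range all three logarithms disappear from the second term of (1).
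- We give a faster variant with privacy cost $(s\sqrt{\log(1/\delta)}+\sqrt s\log(1/\delta))/(n\epsilon)$ in these models (Theorem 3.8). It runs in polynomial time when $1/\delta$ is polynomial in $n$.

**Related Work.** We use the local theory of EM of Balakrishnan et al. (2017), which Wang et al. (2015) extended to sparse parameters. Wang et al. (2020) analyzed private EM in low dimensions. The approach behind (1) was developed for sparse regression by Cai et al. (2021). It treats variable selection as a generic top-$s$ problem, for which a factor $\log d$ is necessary (Steinke and Ullman, 2017).

Under pure DP, a privacy cost of order $s\log d/(n\epsilon)$ is known for sparse Gaussian means; see Bun et al. (2019), and Georgiev and Hopkins (2022) and Chen et al. (2026) for computational aspects. Our case $\delta=0$ is the analogue for EM. The main novelty is the rate for $\delta>0$.

The closest work on the role of $\delta$ is Gu and Cai (2026), who build on Thakurta and Smith (2013). They determine the signal strength needed for *exact support recovery* in Gaussian linear regression and find three regimes in $\delta$. Their lower bound exchanges groups of coordinates, as does the last step of ours. Their setting requires all nonzero coefficients to be large, so that the support is stable. In estimation, many coefficients may lie near any given threshold. Handling them without a logarithmic loss is the main difficulty here.

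Several ingredients are borrowed. Recentering a truncated score under the model is classical in robust statistics (Hampel et al., 1986). Hashing isolates large coordinates in streaming (Charikar et al., 2002) and in private histograms (Bassily and Smith, 2015). Correcting the worst answers to a set of queries is an idea of Steinke and Ullman (2016), iterated by Ghazi et al. (2021). Selection from a short data-dependent list with an option to abstain appears in Beimel et al. (2016) and Ghazi et al. (2020).

**Organization of this paper.** Section 2 gives the setting. Section 3 presents the algorithm and the general theorems. Section 4 treats the three models, and Section 5 concludes. Appendix A proves the main results and Appendix B proves the lemmas.

**Notations.** Throughout, $d\ge3$, $1\le s\le d$, $0<\epsilon\le1$ and $0\le\delta\le1/3$. We put $L=\log(1/\delta)\in(1,\infty]$ and $\Lambda=\min\{L,\sqrt{L\log d},\sqrt s\log d\}$. The Euclidean norm is $\|\cdot\|$, and $v_S$ is $v$ with the entries outside $S$ set to zero. A *sign vector* has entries in $\{0,\pm1\}$, and $\mathbf e_i$ is the $i$-th basis vector. The map $\Pi_c$ truncates a real number to $[-c,c]$. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The constants $c,C$ may change from line to line.

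## 2 Problem Formulation

### 2.1 The EM algorithm

Let $P_\beta$ be the law of the observed variable $Y$ in a latent variable model with parameter $\beta\in\mathbb R^d$. We observe $n$ independent draws from $P_{\beta^*}$, where $\|\beta^*\|_0\le s$. Let $Q_n(\cdot\,;\beta)$ be the function computed in the E-step and $Q$ its expectation. Gradient EM with step size $\eta$ is the map
$$\beta\mapsto\beta+\eta\nabla Q_n(\beta;\beta)=\beta+\frac1n\sum_{i=1}^ng_\beta(y_i).$$
Here $g_\beta(y)$ is $\eta$ times the gradient contributed by one observation. We write $a_\beta=\mathbb E_{\beta^*}g_\beta(Y)=\eta\nabla Q(\beta;\beta)$. The initial value $\beta^0$ does not depend on the data, and we assume that one can simulate from $P_\beta$.

### 2.2 Some basic properties of differential privacy

Two data sets are adjacent if they differ in one observation. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$ for all adjacent $X,X'$ and all events $E$. The sensitivity of a statistic is its largest change between adjacent data sets.

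We use post-processing, composition, group privacy and the Gaussian mechanism (Dwork and Roth, 2014). Running $(\epsilon,\delta)$-DP algorithms adaptively on disjoint batches is $(\epsilon,\delta)$-DP. We also need two known results.

**Proposition 2.1** (Exponential mechanism; McSherry and Talwar, 2007). *Let each element of a finite set $\mathcal C$ have a loss of sensitivity at most $\lambda$. There is an $(\epsilon,0)$-DP algorithm whose output, with probability at least $1-e^{-x}$, has loss within $2\lambda(\log|\mathcal C|+x)/\epsilon$ of the minimum.*

**Proposition 2.2** (Cohen et al., 2023, Theorem 4). *For $\epsilon<1$ and $\delta>0$, there is an $(\epsilon,\delta)$-DP algorithm that answers $q$ queries of sensitivity $\lambda$ with maximum error at most $C\lambda(\sqrt{qL}+L)/\epsilon$ with probability one.*

The latter algorithm makes $O(1/\delta)$ calls to the polynomial-time algorithm of Ghazi et al. (2021). It is used only in Theorem 3.8.

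## 3 High-dimensional EM Algorithm

### 3.1 Methodology

The M-step must find the large coordinates of the gradient. We hash the coordinates into $q\asymp s$ buckets and first ask which buckets have a clear leader. This question concerns only $q$ numbers, so its privacy cost does not involve $d$. Clear leaders are stable, so their identities can then be released all at once.

The first subroutine estimates a vector $\mu\in\mathbb R^q$ in maximum norm. Let $q$ be a power of two and $\mathcal J=\{1,2,4,\dots,q\}$. For $j\in\mathcal J$ and $D\subset[q]$ with $|D|\le j$, we are given a statistic $F_j(D)$ that approximates $\sum_{b\in D}\mu_b$.

> **Algorithm 1.** $\mathrm{Chain}(F,\tau,\epsilon)$.
>
> Start from $z=0$. For $j=q,q/2,\dots,1$, replace $z$ by the output of the exponential mechanism with
> - candidates $z'\in z+\tau\{v\in\mathbb Z^q:\|v\|_1\le6j\}$;
> - loss $j^{-1}\max_{|D|\le j}\big|\sum_{b\in D}z'_b-F_j(D)\big|$;
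> - budget $\epsilon_j=\epsilon\{(j/q)^{1/4}+j^{-1/4}\}/13$.
>
> Output $z$.

**Lemma 3.1.** *Suppose $F_j(D)$ has sensitivity at most $\lambda\sqrt j\log(eq/j)$. Then Algorithm 1 is $(\epsilon,0)$-DP. Suppose also that $\|\mu\|_1\le5q\tau$ and $|F_j(D)-\sum_{b\in D}\mu_b|\le j\alpha_j$ for all $j,D$, where $\sum_{j\in\mathcal J}\alpha_j\le\tau/8$. If $\tau\ge C\lambda(\sqrt q+u\log(eq))/\epsilon$ for a large universal $C$, then $\|z-\mu\|_\infty\le\tau$ with probability at least $1-e^{-u}$.*

The second subroutine releases the leaders. Suppose some of the coordinates are divided into $q\ge s$ buckets. For $D\subset[q]$, let $\mathcal V_i(D)$ be the set of sign vectors with at most $i$ nonzero entries in each bucket of $D$ and none elsewhere. Let $\mathrm{dist}(w,w')$ count the buckets on which $w$ and $w'$ differ. We are given comparison statistics $\Delta(w,w')=-\Delta(w',w)$ on $\mathcal V_1(D)$, each of sensitivity at most $\lambda$.

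> **Algorithm 2.** $\mathrm{Leaders}(D,\Delta,\tau,\epsilon,\delta)$.
>
> 1. Put $k=\lceil L/\log d\rceil$ if $L\le s\log d$, and $k=q+1$ otherwise.
> 2. Give each $w\in\mathcal V_1(D)$ the weight $\exp\{\epsilon\,\mathrm{sc}(w)/(2\lambda)\}$, where
> $$\mathrm{sc}(w)=\min_{w'\in\mathcal V_1(D)}\big[\Delta(w,w')+\tau\sqrt k\,\mathbf 1\{\mathrm{dist}(w,w')<k\}\big].$$
> 3. If $L\le s\log d$, discard every $w$ with $\mathrm{sc}(w)\le0$ and add a symbol $\bot$ of weight $6(3d)^{k-1}/\delta$.
> 4. Output one element with probability proportional to its weight.

**Lemma 3.2.** *Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose some $w^*$ satisfies $\Delta(w^*,w)\ge\tau\sqrt{\mathrm{dist}(w^*,w)}$ for all $w$. If $\tau\ge2\lambda(5\sqrt{q/s}\,\Lambda+u)/\epsilon$, the output is $w^*$ with probability at least $1-2e^{-u}$.*

We now assemble the M-step. It uses parameters $\kappa\in(0,1)$, $A\ge1$ and $T\ge M\ge R>0$, explained in Section 3.2. Put
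$$\bar\kappa=\frac{1+\kappa}2,\qquad\hat s=s\Big\lceil1+\frac{16}{(1-\kappa)^2}\Big\rceil,\qquad K=\frac{160\sqrt{\hat s/s}}{1-\kappa},$$
and let $q$ be the least power of two with $q\ge32A^2K^4s$.

Given an iterate $\beta$ and a batch $y_1,\dots,y_m$, simulate $y_1',\dots,y_m'$ from $P_\beta$ and define
$$\mathbb Df(g)=\frac1m\sum_{i=1}^m\big\{f(g_\beta(y_i))-f(g_\beta(y_i'))\big\}.$$
Subtracting the simulated sample makes the bias of truncation proportional to $\|\beta-\beta^*\|$, so the iteration contracts it. For sign vectors $w$ we use two truncations:
$$\psi_j(w)=\mathbb D\,\Pi_{c_j}\langle w,g\rangle\ \text{ with }c_j=3M\sqrt j\log(eq/j),\qquad\chi_j(w)=\mathbb D\,\Pi_{T\sqrt j}\langle w,g\rangle.$$

Let $I=[d]\setminus\mathrm{supp}(\beta)$. A map $h:I\to[q]$ divides $I$ into buckets. For a nonnegative vector $x$ on $I$, delete one largest entry from each bucket. Let $\mathrm{Col}_h(x)$ be the Euclidean norm of the $s$ largest remaining entries. This measures the loss due to collisions. It is monotone in $x$, and
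$$\mathrm{Col}_h(cx+t\mathbf 1)\le c\,\mathrm{Col}_h(x)+t\sqrt s\qquad(c,t\ge0).\tag{2}$$

> **Algorithm 3.** Private M-step at $\beta$, with radius $r$ and confidence parameter $u$. Put $\tau=r/(K\sqrt s)$.
>
> 1. Let $x_i=|\chi_1(\mathbf e_i)|$ for $i\in I$. Draw $\lceil2u\rceil$ independent uniform maps $I\to[q]$. Choose one of them, $h$, by the exponential mechanism with loss $\mathrm{Col}_h(x)$ and budget $\epsilon/4$.
> 2. Let $F_j(D)=3\max_{\mathcal V_1(D)}\psi_j-2\max_{\mathcal V_2(D)}\psi_j$ and $\tilde\mu=\mathrm{Chain}(F,\tau,\epsilon/4)$. Put $D_0=\{b:\tilde\mu_b\ge8\tau\}$.
> 3. Let $\hat w=\mathrm{Leaders}(D_0,\Delta,\tau,\epsilon/4,\delta)$ and $S=\mathrm{supp}(\beta)\cup\mathrm{supp}(\hat w)$. Here $\Delta(w,w)=0$. If $w,w'$ differ on exactly $j\ge1$ buckets, with union $G$, then $\Delta(w,w')=\{\chi_j(w_G)-\chi_j(w'_G)\}/\sqrt j$.
> 4. Identify $S$ with a subset of $[q]$. Run Chain with mesh $\tau$, budget $\epsilon/4$ and statistics $\psi_j(\sum_{i\in D\cap S}\mathbf e_i)$. Let $z\in\mathbb R^d$ be the output on $S$, and zero elsewhere.
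> 5. Output the vector $\beta^+$ that keeps the $\hat s$ entries of $\beta+z$ of largest magnitude.
>
> If $\hat w=\bot$, or $|S|>q$, or $\|\beta^+-\beta\|>2r$, output $\beta$ instead.

The full algorithm gives most of the data to the last iterations. For $u\ge1$, define
$$\varrho(n,u)=M\sqrt{\frac{s(\log d+u)}n}+\frac{Ms+T\sqrt s\,\Lambda+u\sqrt s\,\{T+M\log(es)\}}{n\epsilon}.\tag{3}$$

> **Algorithm 4.** High-dimensional DP EM.
>
> 1. Put $r_t=\bar\kappa^tR$. Let $N\ge0$ be the least integer with $r_N\le C_1\varrho(n,u)$, where $C_1=C_1(\kappa,A)$ is fixed in Appendix A.1.
> 2. For $t=0,\dots,N-1$, obtain $\beta^{t+1}$ from $\beta^t$ by Algorithm 3. Use radius $r_t$, confidence parameter $u_t=4(N-t)u$, and a fresh batch of size $m_t=\lfloor n/(2(N-t)^2)\rfloor$.
> 3. Output $\hat\beta=\beta^N$.

**Lemma 3.3.** *Algorithm 4 is $(\epsilon,\delta)$-DP on all data sets.*

### 3.2 Theoretical guarantees

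Let $\mathcal B=\{\beta:\|\beta-\beta^*\|\le R\}$. Each condition below is required for all $\beta\in\mathcal B$.

**Condition 3.4** (Contraction$(\kappa)$). $\|\beta+a_\beta-\beta^*\|\le\kappa\|\beta-\beta^*\|$.

This follows from the Lipschitz-Gradient and Concavity-Smoothness conditions of Zhang and Zhang, with their $\eta$ and $\kappa$ (Balakrishnan et al., 2017).

**Condition 3.5** (Regularity$(M,A)$). We have $\mathbb E_\beta g_\beta(Y)=0$ and $H(P_\beta,P_{\beta^*})\le A\|\beta-\beta^*\|/M$. Under both $P_\beta$ and $P_{\beta^*}$, every unit vector $v$ satisfies $\mathbb P(|\langle v,g_\beta(Y)\rangle|>t)\le2e^{-t/M}$ for $t\ge0$.

This replaces their Statistical-Error and Truncation-Error conditions. It is not implied by them, but it holds in all three of their models. The centering is automatic when $g_\beta$ is a multiple of the score function.

**Condition 3.6** (Truncation-Error$(T)$). If $\|v\|\le1$ and $v$ vanishes on $\mathrm{supp}(\beta)$, then
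$$\big|(\mathbb E_{\beta^*}-\mathbb E_\beta)\Pi_T\langle v,g_\beta\rangle-\langle v,a_\beta\rangle\big|\le\frac14\sum_i|v_ia_{\beta,i}|+\frac{\|\beta-\beta^*\|}{2K\sqrt s}.$$

This condition only fixes the value of $T$. By (A.3) below, Condition 3.5 implies it with $T=2M\log(8AK\sqrt s)$. In the models of Section 4 it holds with $T=O(M)$.

**Theorem 3.7.** *Assume Conditions 3.4–3.6. Let $\|\beta^*\|_0\le s$, $\|\beta^0\|_0\le\hat s$ and $\|\beta^0-\beta^*\|\le R$. For $u\ge1$, with probability at least $1-e^{-u}$, the iterates of Algorithm 4 satisfy $\|\beta^t-\beta^*\|\le\bar\kappa^tR$ for all $t\le N$. In particular,*
$$\|\hat\beta-\beta^*\|\le C_1\varrho(n,u).$$
*With $u=1$, there is a constant $C=C(\kappa,A)$ such that*
$$\mathbb E\|\hat\beta-\beta^*\|\le C\min\Big\{R,\ M\sqrt{\frac{s\log d}n}+\frac{Ms}{n\epsilon}+\frac{T\sqrt s\,\Lambda}{n\epsilon}\Big\}.$$

The first term of the sum is the statistical error. The second is the cost of privately estimating $O(s)$ numbers. The third is the cost of naming the coordinates, and it stays bounded as $d\to\infty$ when $\delta>0$.

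Direct enumeration implements Algorithm 4 in time $\mathrm{poly}(n)\,d^{O(s)}$. Simpler subroutines give the following result.

**Theorem 3.8.** *Let $\delta>0$. There is an $(\epsilon,\delta)$-DP variant of Algorithm 4 that uses $\mathrm{poly}(n,d,1/\delta)$ arithmetic operations, random draws and gradient evaluations. Under the assumptions of Theorem 3.7, its error is at most $C(\kappa,A)\varrho'(n,u)$ with probability at least $1-e^{-u}$, where*
$$\varrho'(n,u)=M\sqrt{\frac{s(\log d+u)}n}+T\,\frac{s\sqrt L+\sqrt s\,(L+u)}{n\epsilon}.$$

## 4 DP EM Algorithm in Specific Models

In this section $\eta=1$, the noise level $\sigma$ is known, and $R\le c_0\sigma$ for a constant $c_0$. When the signal-to-noise ratio is bounded, this allows the radii used by Zhang and Zhang. We let $\phi$ be a sufficiently large constant and $Z$ a uniform random sign. Labels, covariates, noise and missingness are independent. Constants may depend on $c_0$ and on the numbers $\xi,p$ of Section 4.3.

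### 4.1 Gaussian mixture model

Here $Y=Z\beta^*+e$ with $e\sim N(0,\sigma^2I_d)$, and
$$g_\beta(y)=\tanh(\langle\beta,y\rangle/\sigma^2)\,y-\beta.$$
We call $\beta^*$ *admissible* if $\|\beta^*\|\ge\max\{\phi\sigma,4R\}$.

### 4.2 Mixture of regression model

We observe $(x,y)$, where $x\sim N(0,I_d)$, $y=Z\langle\beta^*,x\rangle+e$ and $e\sim N(0,\sigma^2)$. Then
$$g_\beta(x,y)=f(\langle\beta,x\rangle,y)\,x,\qquad f(b,y)=y\tanh(by/\sigma^2)-b.$$
We call $\beta^*$ admissible if $\|\beta^*\|\ge\max\{\phi\sigma,32R\}$.

### 4.3 Regression with missing covariates

Now $y=\langle\beta^*,x\rangle+e$, and each coordinate of $x$ is missing independently with probability $p$. We observe $y$, the mask $o\in\{0,1\}^d$ of observed coordinates, and the entrywise product $\tilde x=o\odot x$. Put
$$\beta_{\rm mis}=(\mathbf 1-o)\odot\beta,\qquad\sigma_o^2=\sigma^2+\|\beta_{\rm mis}\|^2,\qquad\tilde e=y-\langle\beta,\tilde x\rangle.$$
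The gradient used by Zhang and Zhang simplifies to
$$g_\beta=\frac{\sigma^2}{\sigma_o^2}\,\tilde e\,\tilde x+\Big(\frac{\tilde e^2}{\sigma_o^2}-1\Big)\beta_{\rm mis}.$$
Fix $\xi>0$ with $p<1/(1+2\xi+2\xi^2)$. We call $\beta^*$ admissible if $(\|\beta^*\|+R)^2\le\xi\sigma^2$.

### 4.4 Minimax rates

**Lemma 4.1.** *In each model, Conditions 3.4–3.6 hold for every admissible $\beta^*$, with constants $\kappa<1$ and $A$, and with $M,T\le C\sigma$.*

Combining this lemma with Lemma 3.3 and Theorem 3.7 proves the upper bound.

**Theorem 4.2.** *In each model, let $\beta^*$ be admissible and $s$-sparse. Let $\|\beta^0\|_0\le\hat s$ and $\|\beta^0-\beta^*\|\le R$. Then Algorithm 4 with $u=1$ is $(\epsilon,\delta)$-DP, and*
$$\mathbb E\|\hat\beta-\beta^*\|\le C\min\Big\{R,\ \sigma\sqrt{\frac{s\log d}n}+\sigma\frac{s+\sqrt s\,\Lambda}{n\epsilon}\Big\}.$$

The next result shows that no private estimator can do better, even with knowledge of $\beta^0$. Let $\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta-\beta^0\|\le R\}$.

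**Proposition 4.3.** *Fix $\omega\in(0,1)$. Suppose $2\le s\le d^{1-\omega}$, $0\le\delta\le n^{-(1+\omega)}$ and $\|\beta^0\|_0\le s/2$. Suppose $n$ and $d$ exceed a constant depending on $\omega$. In each model, every $(\epsilon,\delta)$-DP estimator satisfies*
$$\sup_{\beta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|\ge c\min\Big\{R,\ \sigma\sqrt{\frac{s\log d}n}+\sigma\frac{s+\sqrt s\,\Lambda}{n\epsilon}\Big\},$$
*where $c=c(\omega,c_0)>0$.*

All points of $\Theta$ are admissible if $\|\beta^0\|\ge\phi\sigma+33R$ in the mixtures, or if $(\|\beta^0\|+2R)^2\le\xi\sigma^2$ in the third model. The two results then determine the minimax risk over $\Theta$ up to constants.

Zhang and Zhang state lower bounds containing $s\log d/(n\epsilon)$ for the class of all sparse vectors, with no initial value. Theorem 4.2 shows that this term is not in general a lower bound for the local problem that EM solves. As $d$ grows, it is the right privacy term only when $\log(1/\delta)\gtrsim s\log d$.

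## 5 Conclusion

We have determined the cost of privacy for sparse EM in three standard models, from polynomially small $\delta$ down to $\delta=0$. It consists of an estimation term $s/(n\epsilon)$ and a selection term $\sqrt s\Lambda/(n\epsilon)$. Like the theorem it improves, our result needs a good initial value. We have not shown that the exact rate is attainable in polynomial time.

## A Proofs of main results

Write $\bar\Pi_cx=x-\Pi_cx$. Suppose $\mathbb P(|X|>t)\le2e^{-t/B}$ for all $t\ge0$. Integrating the tail gives $\mathbb E|\bar\Pi_cX|^k\le2\,k!\,B^ke^{-c/B}$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), the average of $m$ independent copies of $\bar\Pi_cX$ is within
$$B\big(e^{-c/(2B)}\sqrt{8x/m}+x/m\big)\tag{A.1}$$
of its mean with probability at least $1-2e^{-x}$. With $c=0$, this holds for any variable bounded in magnitude by $|X|$. The Cauchy–Schwarz inequality gives
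$$|(\mathbb E_P-\mathbb E_{P'})F|\le H(P,P')\sqrt{2\mathbb E_PF^2+2\mathbb E_{P'}F^2}.\tag{A.2}$$
Hence, if the tail bound holds under both $P$ and $P'$,
$$|(\mathbb E_P-\mathbb E_{P'})\bar\Pi_cX|\le4H(P,P')\,Be^{-c/(2B)}.\tag{A.3}$$

### A.1 Proof of Theorem 3.7

We first analyze one call of Algorithm 3. Fix $\beta$ and $u\ge1$, and suppose
$$\|\beta\|_0\le\hat s,\qquad\|\beta-\beta^*\|\le r\le R,\qquad r\ge C_0\varrho(m,u),\tag{A.4}$$
where $C_0=C_0(\kappa,A)\ge1$ is large. We claim that
$$\mathbb P(\|\beta^+-\beta^*\|\le\bar\kappa r)\ge1-7e^{-u}.\tag{A.5}$$

Write $a=a_\beta$, $\hat a=\mathbb Dg$ and $S^*=\mathrm{supp}(\beta^*)$. Condition 3.4 gives $\|a\|\le2r=2K\sqrt s\,\tau$. By (A.4),
$$\frac{M(\sqrt s+u\log(es))+T(\Lambda+u)}{m\epsilon}\le\frac{K\tau}{C_0}.\tag{A.6}$$
The ratio $q/s$ is bounded in terms of $\kappa$ and $A$. So for large $C_0$, the lower bounds on $\tau$ hold in Lemma 3.1 with $\lambda=30M/m$ and in Lemma 3.2 with $\lambda=4T/m$, both with budget $\epsilon/4$. These values of $\lambda$ are justified in Appendix B.3.

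**Lemma A.1.** *Under (A.4), there are numbers $\alpha_j'$ with $\sum_{j\in\mathcal J}\alpha'_j\le\tau/40$ such that the following hold with probability at least $1-e^{-u}$.*

- *(E1) $\|\hat a-a\|_\infty\le\tau$.*
- *(E2) $|\psi_j(w)-\langle w,\hat a\rangle|\le j\alpha'_j$ for all $j\in\mathcal J$ and sign vectors with $\|w\|_0\le2j$.*
- *(E3) $|\chi_j(w)-\langle w,a\rangle|\le\frac14\sum_i|w_ia_i|+j\tau$ for all $j\in[q]$ and sign vectors supported in $I$ with $\|w\|_0\le j$.*

We condition on real and simulated samples satisfying (E1)–(E3).

*Step 1: collisions.* Call $i\in I$ heavy if $|a_i|>\tau$. There are at most $4K^2s$ heavy coordinates. Under a uniform map, each shares its bucket with another heavy coordinate with probability at most $4K^2s/q$. The sum of $a_i^2$ over such colliding coordinates has mean at most
$$(4K^2s/q)\cdot4K^2s\tau^2\le s\tau^2/2.$$
By Markov's inequality, $\mathrm{Col}_h(|a|)^2\le2s\tau^2$ with probability at least $1/2$. So one of the $\lceil2u\rceil$ maps has this property, except with probability $e^{-u}$.

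By (E3), $\frac34|a_i|-\tau\le x_i\le\frac54|a_i|+\tau$. By (2), that map has $\mathrm{Col}_h(x)\le3\tau\sqrt s$. The loss has sensitivity at most $2T\sqrt s/m$. Proposition 2.1 and (A.6) show that the chosen map has $\mathrm{Col}_h(x)\le4\tau\sqrt s$, except with probability $e^{-u}$. Using (2) again,
$$\mathrm{Col}_h(|a|)\le7\tau\sqrt s.\tag{A.7}$$

*Step 2: margins.* Let $a_{b,1}\ge a_{b,2}$ be the two largest values of $|a_i|$ in bucket $b$, with missing values taken as zero. Define $\hat a_{b,1},\hat a_{b,2}$ likewise, and put $\mu_b=\hat a_{b,1}-2\hat a_{b,2}$. Then
$$\sum_{b\in D}\mu_b=3\max_{w\in\mathcal V_1(D)}\langle w,\hat a\rangle-2\max_{w\in\mathcal V_2(D)}\langle w,\hat a\rangle.$$
So (E2) gives the accuracy needed in Lemma 3.1, with $\alpha_j=5\alpha_j'$. Also $|\mu_b|\le\hat a_{b,1}$, and hence $\|\mu\|_1\le\sqrt q\|a\|+q\tau\le2q\tau$. Thus $\|\tilde\mu-\mu\|_\infty\le\tau$, except with probability $e^{-u}$. By (E1), $\tilde\mu_b$ is then within $4\tau$ of $a_{b,1}-2a_{b,2}$. Therefore
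$$a_{b,1}-2a_{b,2}\ge4\tau\quad(b\in D_0),\qquad a_{b,1}\le2a_{b,2}+12\tau\quad(b\notin D_0).\tag{A.8}$$

*Step 3: leaders.* Let $w^*$ select the largest coordinate of $|a|$ in each bucket of $D_0$, with the sign of $a$. Suppose $w\in\mathcal V_1(D_0)$ differs from $w^*$ on a set $D$ of $j\ge1$ buckets. In each of them, $w$ selects nothing, selects another coordinate, or selects the leader with the wrong sign. In every case the bucket contributes at most $\frac54a_{b,2}$ to $\sum_i(w_ia_i+\frac14|w_ia_i|)$. By (E3) and (A.8),
$$\sqrt j\,\Delta(w^*,w)\ge\sum_{b\in D}\Big(\frac34a_{b,1}-\frac54a_{b,2}\Big)-2j\tau\ge j\tau.$$
Lemma 3.2 gives $\hat w=w^*$, except with probability $2e^{-u}$. Moreover $|D_0|\le\|a\|^2/(4\tau)^2\le K^2s$, so $|S|\le q$.

A coordinate of $S^*\setminus S$ is either not the leader of its bucket, or leads a bucket outside $D_0$. Applying (A.7) to the first kind, and (A.8) and (A.7) to the second,
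$$\|a_{S^*\setminus S}\|\le(7+14+12)\tau\sqrt s=33\tau\sqrt s.\tag{A.9}$$

*Step 4: values.* Apply Lemma 3.1 to $\hat a_S$, padded with zeros. Its $\ell_1$ norm is at most $2q\tau$, and (E2) gives the required accuracy. With (E1), we get $\|z-a_S\|_\infty\le2\tau$, except with probability $e^{-u}$. Hence
$$\|(z-a)_U\|\le3\tau\sqrt{\hat s}\qquad\text{for all }U\subset S\text{ with }|U|\le2\hat s.\tag{A.10}$$

*Step 5: thresholding.* Put $v=\beta+z$ and $\zeta=\beta+a-\beta^*$, so that $\|\zeta\|\le\kappa r$. Let $\hat S\subset S$ be the $\min\{\hat s,|S|\}$ retained coordinates, and let $U=\hat S\cup S^*$. Then
$$\beta^+-\beta^*=\zeta_U+(z-a)_{U\cap S}-a_{S^*\setminus S}-v_{S^*\setminus\hat S}.$$
The last term vanishes if $|S|\le\hat s$. Otherwise $\hat S\setminus S^*$ has at least $\hat s-s$ coordinates, and on each of them $|v_i|$ is at least as large as every discarded entry. On these coordinates $v=\zeta+(z-a)$, so
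$$\|v_{S^*\setminus\hat S}\|\le\sqrt{\frac s{\hat s-s}}\,\|v_{\hat S\setminus S^*}\|\le\frac{1-\kappa}4\big(r+3\tau\sqrt{\hat s}\big).$$
Since $\tau\sqrt{\hat s}=(1-\kappa)r/160$, the bounds (A.9) and (A.10) give
$$\|\beta^+-\beta^*\|\le\kappa r+\frac{1-\kappa}4r+37\tau\sqrt{\hat s}\le\bar\kappa r.$$
In particular $\|\beta^+-\beta\|\le2r$, so the update is accepted. The failure probabilities add up to $7e^{-u}$, which proves (A.5).

*Iteration.* Take $C_1=16C_0\sup_{i\ge1}i^3\bar\kappa^{i-1}$. If $N=0$ there is nothing to prove. Let $t<N$ and $i=N-t$. By minimality of $N$,
$$r_t\ge\bar\kappa^{-(i-1)}C_1\varrho(n,u)\ge16C_0i^3\varrho(n,u).$$
Since $r_t\le M$ and $\varrho(n,u)\ge M/\sqrt n$, this forces $n\ge2i^2$. Hence $m_t\ge n/(4i^2)$, and
$$C_0\varrho(m_t,u_t)\le16C_0i^3\varrho(n,u)\le r_t.$$
Also $\sum_tm_t\le n$, and each batch is independent of the current iterate. Thus (A.5) applies inductively. The total failure probability is at most $7\sum_{i\ge1}e^{-4iu}\le e^{-u}$.

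For the expectation, take $u=1$. Step $t$ always moves the iterate by at most $2r_t$. If the first failure occurs at $t=N-i$, the final error is therefore at most $3r_t/(1-\bar\kappa)\le3\cdot2^ir_N/(1-\bar\kappa)$. This event has probability at most $7e^{-4i}$. Summing over $i$ gives $\mathbb E\|\hat\beta-\beta^*\|\le Cr_N$. Finally $r_N\le\min\{R,C_1\varrho(n,1)\}$, which gives the stated bound because $\Lambda\ge1$ and $\log(es)\le2\sqrt s$. $\square$

### A.2 Proof of Theorem 3.8

Use $\varrho'$ in place of $\varrho$ in Algorithm 4. As above, $r_t\ge C_0\varrho'(m_t,u_t)$ holds deterministically. Keep Steps 1 and 5 of Algorithm 3, and replace the rest as follows.

*Selection.* Let $x_{b,1}\ge x_{b,2}$ be the two largest entries of $x$ in bucket $b$. Release the $q$ gaps $x_{b,1}-x_{b,2}$ by Proposition 2.2 with budget $(\epsilon/4,\delta/2)$. Their sensitivity is at most $4T/m$. For large $C_0$ we have $4T/m<\tau$, and the error is always at most $\tau$. Let $S$ consist of $\mathrm{supp}(\beta)$ and the maximizer of $x$ in every bucket whose released gap is at least $2\tau$. Then $|S|\le2q$.

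On a data set $X$, every selected bucket has true gap at least $\tau$. Its maximizer is therefore the same on any adjacent $X'$. So under both data sets, $S$ is obtained from the released gaps by the map that uses the maximizers of $X'$. By post-processing, releasing $S$ costs no further privacy.

Lemma A.1 uses only the first term of $\varrho$, and Step 1 needs only $Tu/(m\epsilon)\le K\tau/C_0$. Both therefore still apply. Unselected buckets have $x_{b,1}\le x_{b,2}+3\tau$, so $\|x_{S^*\setminus S}\|\le(4+4+3)\tau\sqrt s$. It follows that $\|a_{S^*\setminus S}\|\le16\tau\sqrt s$, which gives (A.9).

*Values.* Let $\bar g$ be the projection of $g_S$ onto the Euclidean ball of radius $B=14AKM\sqrt{|S|}$. Release $z=\mathbb D\bar g+\text{noise}$ on $S$ by the Gaussian mechanism with budget $(\epsilon/4,\delta/2)$.

For a unit vector $v$ supported in $S$, we have $|\langle v,g_S-\bar g\rangle|\le|\langle v,g\rangle|\,\|g_S\|/B$. Unit projections of $g$ have fourth moment at most $48M^4$. So the right side has second moment at most $48|S|M^4/B^2$ under both laws. By (A.2), $\|\mathbb E\,\mathbb D\bar g-a_S\|\le r/K=\tau\sqrt s$.

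By (A.1) and a $1/2$-net of size $5^{|S|}$, the sampling error is at most $CM\sqrt{(q+u)/m}$. The noise has norm at most $CB\sqrt{L(q+u)}/(m\epsilon)$. Each bound fails with probability at most $e^{-u}$, and each is at most $\tau\sqrt s$ for large $C_0$. This gives (A.10).

Step 5 and the high-probability induction are unchanged. Privacy follows by composition within each batch, and all steps take the stated time. $\square$

### A.3 Proof of Proposition 4.3

We may give the estimator the complete data, including labels or missing covariates. In each model, the complete-data laws at $\beta$ and $\beta'$ have Kullback–Leibler divergence $\|\beta-\beta'\|^2/(2\sigma^2)$. The complete-data score has mean zero and covariance $\sigma^{-2}I_d$. Put $m=\lfloor s/2\rfloor$. It suffices to prove the bound for each of the three terms separately.

*The term $s/(n\epsilon)$.* We use the score attack of Cai et al. (2023). Put $\rho=\min\{R,\sigma/8,\sigma m/(n\epsilon)\}$ and $\mu=\rho/\sqrt m$. Let $\beta^*=\beta^0+\theta$, where $\theta$ lives on $m$ fixed coordinates outside $\mathrm{supp}(\beta^0)$. Draw its entries independently with density $\mu^{-1}\cos^2(\pi t/(2\mu))$ on $[-\mu,\mu]$, which has Fisher information $\pi^2/\mu^2$.

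Let $\hat\theta$ be the estimate on these coordinates, projected onto $[-\mu,\mu]^m$, and put $V=\mathbb E\|\hat\theta-\theta\|^2$. Let $W_i$ be the score for $\theta$ of observation $i$, and let $X_i=\langle\hat\theta-\theta,W_i\rangle$. Then $\sum_i\mathbb E_\theta X_i=\mathrm{div}_\theta\,\mathbb E_\theta\hat\theta$. Integration by parts against the prior and Cauchy–Schwarz give
$$\sum_i\mathbb EX_i\ge m-\pi\sqrt{mV}/\mu.$$

Define $X_i'$ in the same way, but compute $\hat\theta$ with observation $i$ replaced by an independent copy. Then $\mathbb EX_i'=0$ and $\mathbb E|X_i'|\le\sqrt V/\sigma$. Both $|X_i|$ and $|X_i'|$ are at most $2\rho\|W_i\|$. Condition on $\theta$ and both data sets, and apply the definition of DP to positive and negative parts. This yields
$$\mathbb EX_i\le\mathbb EX_i'+(e^\epsilon-1)\mathbb E|X_i'|+4\delta\rho\,\mathbb E\|W_i\|\le2\epsilon\sqrt V/\sigma+4\delta\mu m/\sigma.$$
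Since $n\delta\le1$ and $\mu\le\sigma/8$, we obtain $m/2\le(\pi+2)m\sqrt V/\rho$. As $\|\hat\theta-\theta\|\le2\rho$, the risk is at least $V/(2\rho)\ge c\rho$. Since $R\le c_0\sigma$, this is the required bound.

*A reduction for the other terms.* Take $m$ disjoint blocks of $B=\lfloor d/s\rfloor$ coordinates outside $\mathrm{supp}(\beta^0)$. By assumption $B\ge16$ and $\log B\ge c\log d$. Choose one coordinate $J_b$ uniformly and independently in each block. Put $\beta^*=\beta^0+\mu\sum_b\mathbf e_{J_b}$, where now $\mu\le R/\sqrt m$ is to be chosen.

Let $\hat J_b$ maximize $\hat\beta$ over block $b$, and let $E$ count the blocks with $\hat J_b\ne J_b$. Each wrong block contributes at least $\mu^2/2$ to the squared error. Hence $\|\hat\beta-\beta^*\|\ge\mu E/\sqrt{2m}$. If $\mathbb EE\ge m/4$, the risk is therefore at least $c\mu\sqrt s$.

*The term $\sqrt{s\log d/n}$.* Take $\mu=\min\{R/\sqrt m,\ \sigma\sqrt{\log B/(4n)}\}$. Conditionally on the other blocks, Fano's inequality gives
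$$\mathbb P(\hat J_b\ne J_b)\ge1-\frac{n\mu^2/\sigma^2+\log2}{\log B}\ge\frac12.$$

*The term $\sqrt s\Lambda/(n\epsilon)$.* We combine coupling with group privacy, as in Acharya et al. (2021). Put
$$k=\min\{m,\lceil L/\log d\rceil\},\quad x=\min\Big\{\frac k4\log B,\ \frac{\omega L}{1+\omega}\Big\},\quad\mu=\min\Big\{\frac R{\sqrt m},\ \frac{\sigma x}{4n\epsilon\sqrt k}\Big\}.$$
Then $n\delta\le\delta^{\omega/(1+\omega)}\le e^{-x}$, and $x\ge5$ for large $n,d$.

Fix a set $G$ of $k$ blocks. Let $\beta'$ be $\beta^*$ with these blocks set to zero. Let $\mathcal E$ be the event that at least half the blocks of $G$ are decoded correctly. If the data are drawn at $\beta'$, they are independent of $(J_b)_{b\in G}$. In that case $\mathcal E$ has probability at most $2^kB^{-k/2}\le e^{-x}$.

By Pinsker's inequality, the laws of one observation at $\beta^*$ and $\beta'$ are within total variation $\mu\sqrt k/(2\sigma)$. Couple the samples observation by observation. By Markov's inequality, with probability at least $3/4$ they differ in at most $2n\mu\sqrt k/\sigma\le x/(2\epsilon)$ places. Group privacy then gives, for data drawn at $\beta^*$,
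$$\mathbb P(\mathcal E)\le\frac14+e^{x/2}(e^{-x}+n\delta)\le\frac12.$$
So the expected number of wrong blocks in $G$ is at least $k/4$. Averaging over $G$ gives $\mathbb EE\ge m/4$.

It remains to check that $x/\sqrt k\ge c\Lambda$. We have $\sqrt k\log d\ge\min\{\sqrt m\log d,\sqrt{L\log d}\}$. Since $k\le\max\{1,2L/\log d\}$, we also have $L/\sqrt k\ge\min\{L,\sqrt{L\log d/2}\}$. These two bounds complete the proof. $\square$

## B Proof of lemmas

### B.1 Proof of Lemma 3.1

The loss at level $j$ has sensitivity at most $\lambda\log(eq/j)/\sqrt j$. Also $\sum_j\epsilon_j\le2\epsilon/\{13(1-2^{-1/4})\}<\epsilon$. This proves privacy.

Level $j$ has at most $\binom{2q+6j}{6j}\le\exp\{8j\log(eq/j)\}$ candidates. Apply Proposition 2.1 with $x=u+j$. With probability at least $1-e^{-u}$, the excess loss at every level is at most
$$\gamma_j=\frac{2\lambda\log(eq/j)}{\epsilon_j\sqrt j}\,\{9j\log(eq/j)+u\}.$$
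Use $\epsilon_j\ge\epsilon(j/q)^{1/4}/13$ for the first summand and $\epsilon_j\ge\epsilon j^{-1/4}/13$ for the second. Then
$$\sum_{j\in\mathcal J}\gamma_j\le\frac{C\lambda}\epsilon\sum_{j\in\mathcal J}\big\{(qj)^{1/4}\log^2(eq/j)+uj^{-1/4}\log(eq)\big\}\le\frac{C\lambda}\epsilon\big(\sqrt q+u\log(eq)\big)\le\frac\tau4.$$

Define $\|v\|_{(j)}=j^{-1}\max_{|D|\le j}|\sum_{b\in D}v_b|$. Then $\|v\|_{(j)}\le\|v\|_\infty=\|v\|_{(1)}$, and the loss of $z'$ is within $\alpha_j$ of $\|z'-\mu\|_{(j)}$. Put $t_{2q}=\tau/2$ and $t_j=t_{2j}+2\alpha_j+\gamma_j$, so that every $t_j\le\tau$. We prove by induction that $\|z-\mu\|_{(j)}\le t_j$ after level $j$. It suffices to find a candidate at level $j$ with $\|z'-\mu\|_\infty\le t_{2j}$.

For $j=q$, round $\mu$ to $\tau\mathbb Z^q$. The result has $\ell_1$ norm at most $6q\tau$, so it is such a candidate.

For $j<q$, we know that $\|z-\mu\|_{(2j)}\le t_{2j}$. Hence fewer than $2j$ entries of $z-\mu$ exceed $t_{2j}$, and their sum is at most $2jt_{2j}$. The same is true of $\mu-z$. Correct each of these entries by the nearest multiple of $\tau$. The correction has $\ell_1$ norm at most $4jt_{2j}+2j\tau\le6j\tau$, and it leaves all errors at most $t_{2j}$. This completes the induction, and $j=1$ gives the lemma. $\square$

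### B.2 Proof of Lemma 3.2

A bucket of size $n_b$ offers $2n_b$ alternatives to any given choice. So at most $\binom{2d}j$ vectors lie at distance $j$ from a given one. The score has sensitivity at most $\lambda$. If $L>s\log d$, the algorithm is an exponential mechanism and is $(\epsilon,0)$-DP.

Suppose $L\le s\log d$. On any data set, two vectors with positive scores are at distance less than $k$. Otherwise both $\Delta(w,w')$ and $\Delta(w',w)$ would be positive. Hence at most $V=(3d)^{k-1}$ vectors are retained.

Let $W_X(E)$ be the weight of a set $E$ of outputs on data $X$, and let $Z_X\ge6V/\delta$ be the total weight. A vector retained on $X$ but discarded on an adjacent $X'$ has weight at most $e^{\epsilon/2}\le2$. Thus $W_X(E)\le e^{\epsilon/2}W_{X'}(E)+2V$. By symmetry, $Z_{X'}/Z_X\le e^{\epsilon/2}+\delta/3$. It follows that
$$\frac{W_X(E)}{Z_X}\le e^{\epsilon/2}\Big(e^{\epsilon/2}+\frac\delta3\Big)\frac{W_{X'}(E)}{Z_{X'}}+\frac\delta3\le e^\epsilon\frac{W_{X'}(E)}{Z_{X'}}+\delta.$$

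For accuracy, put $\theta=\epsilon\tau/(2\lambda)\ge5\sqrt{q/s}\,\Lambda+u$. We have $\mathrm{sc}(w^*)=\tau\sqrt k$. A vector at distance $j\ge k$ from $w^*$ can exist only when $L\le s\log d$, and it is then discarded. A vector at distance $1\le j<k$ has score at most $\tau(\sqrt k-\sqrt j)$. For such $j$, both choices of $k$ give $\sqrt j\log d\le\sqrt{q/s}\,\Lambda$. So a wrong vector is output with probability at most
$$\sum_{1\le j<k}(2d)^je^{-\theta\sqrt j}\le e^{-u}\sum_{j\ge1}(2d)^jd^{-5j}\le e^{-u}.$$
When $\bot$ is present, $\log(6V/\delta)\le5L\le5\sqrt k\,\Lambda$. Its probability is therefore at most $e^{5\sqrt k\Lambda-\theta\sqrt k}\le e^{-u}$. $\square$

### B.3 Proof of Lemma 3.3

Condition on the current iterate, the simulated sample and the random maps. The statistics $\psi_j$ and $\chi_j$ have sensitivities at most $2c_j/m$ and $2T\sqrt j/m$. By (2), the loss in Step 1 has sensitivity at most $2T\sqrt s/m$. Steps 2 and 4 satisfy the hypothesis of Lemma 3.1 with $\lambda=30M/m$. In Step 3, $\Delta$ is antisymmetric with sensitivity at most $4T/m$.

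By composition, Algorithm 3 is $(\epsilon,\delta)$-DP. The schedule of Algorithm 4 does not depend on the data, and its batches are disjoint. $\square$

### B.4 Proof of Lemma A.1

Put $\ell=\log d+u$. From (A.4) and $r\le M$ we get $M\sqrt{\ell/m}\le K\tau/C_0$ and $m\ge C_0^2s\ell\ge q\ell$.

There are at most $(2d+1)^{2j}\le d^{4j}$ sign vectors with $\|w\|_0\le2j$. For each statistic below with index $j$, we apply (A.1) with $x=8j\ell$ to both samples. Over the three families, the total failure probability is at most $12\sum_{j\ge1}d^{4j}e^{-8j\ell}\le e^{-u}$.

For (E1), note that $\mathbb E\hat a=a$, since $\mathbb E_\beta g_\beta=0$. With $j=1$ we get $\|\hat a-a\|_\infty\le CM\sqrt{\ell/m}\le\tau$.

For (E2), we have $\langle w,\hat a\rangle-\psi_j(w)=\mathbb D\,\bar\Pi_{c_j}\langle w,g\rangle$. Take $B=M\sqrt{2j}$, so that $e^{-c_j/(2B)}\le j/q$. By (A.3) and (A.1), (E2) holds with
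$$\alpha_j'=\frac{4\sqrt2\,Ar\sqrt j}q+CM\Big(\frac jq\sqrt{\frac\ell m}+\frac{\sqrt j\,\ell}m\Big).$$
Summing over $j\in\mathcal J$ gives at most $20Ar/\sqrt q+CM\sqrt{\ell/m}$. The first term is at most $\tau/80$, by the choice of $q$ and because $K\ge640$. The second is at most $\tau/80$ for large $C_0$.

For (E3), apply Condition 3.6 to $v=w/\sqrt j$. The bias of $\chi_j(w)$ is at most $\frac14\sum_i|w_ia_i|+\sqrt j\,\tau/2$. By (A.1) with $c=0$ and $B=M\sqrt j$, its fluctuation is at most $CMj\sqrt{\ell/m}\le j\tau/2$. $\square$

### B.5 Proof of Lemma 4.1

*Contraction.* For admissible $\beta^*$, Condition 3.4 is the population contraction proved by Balakrishnan et al. (2017); see also Lemmas 4.1, A.1 and A.2 of Zhang and Zhang (2021). One may take $\kappa=1/2$ in the two mixtures, and $\kappa=\{\xi+p(1+2\xi+2\xi^2)\}/(1+\xi)$ in the third model.

*Regularity.* The squared Hellinger distance is at most the complete-data Kullback–Leibler divergence. Hence, for all $\gamma,\gamma'\in\mathbb R^d$,
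$$H(P_\gamma,P_{\gamma'})\le\|\gamma-\gamma'\|/(\sqrt2\,\sigma).\tag{B.1}$$
In the mixtures, $g_\beta$ is $\sigma^2$ times the score, so it is centered under $P_\beta$. In the third model, under $P_\beta$ and given $o$, the residual $\tilde e$ is $N(0,\sigma_o^2)$ and independent of $\tilde x$. So $g_\beta$ is centered there too.

For the tails, we first show that the function $f$ of Section 4.2 satisfies
$$|f(b,y)|\le5|y-b|+\sigma.\tag{B.2}$$
Indeed, $|f|\le|y-b|+|b|\{1-\tanh(by/\sigma^2)\}$. If $|y-b|\ge|b|/2$, the last term is at most $4|y-b|$. Otherwise $by\ge b^2/2$, and it is at most $2|b|e^{-b^2/\sigma^2}\le\sigma$.

Let the data have parameter $\gamma\in\{\beta,\beta^*\}$, so that $\|\gamma-\beta\|\le c_0\sigma$. In the mixtures $g_\beta$ is even in $y$, so we may take $Z=1$.

- In the Gaussian mixture, let $\bar\beta=\beta/\|\beta\|$ and let $P^\perp$ project onto $\beta^\perp$. Then $g_\beta=f(\|\beta\|,\langle\bar\beta,y\rangle)\bar\beta+\tanh(\langle\beta,y\rangle/\sigma^2)P^\perp(y-\beta)$. By (B.2), its unit projections have sub-Gaussian norm $O(\sigma)$.
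- In the mixture of regressions, (B.2) bounds $|\langle v,g_\beta\rangle|$ by a product of sub-Gaussian variables with norms $O(\sigma)$ and $O(1)$.
- In the third model, given $o$, the residual $\tilde e$ is centered Gaussian with variance $O(\sigma^2)$. Also $\sigma_o\ge\sigma$ and $\|\beta\|=O(\sigma)$.

In each case, unit projections of $g_\beta$ have sub-exponential norm $O(\sigma)$. So Condition 3.5 holds with $M=C\sigma\ge\max\{R,\sigma\}$ and $A=M/\sigma$. In the third model, the tail bound and (B.1) also hold conditionally on $o$.

*Truncation.* Let $0<\|v\|\le1$, with $v$ vanishing on $\mathrm{supp}(\beta)$, and put $X=\langle v,g_\beta\rangle$. Let $O=I_d-2vv^\top/\|v\|^2$, so that $O\beta=\beta$. In the mixtures, applying $O$ to the vector observation shows that the law of $X$ under $P_{O\gamma}$ is the law of $-X$ under $P_\gamma$. Hence $\mathbb E_\beta\Pi_TX=0$. By (A.3) and (B.1), the left side of Condition 3.6 equals
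$$|\mathbb E_{\beta^*}\bar\Pi_TX|=\tfrac12\big|(\mathbb E_{\beta^*}-\mathbb E_{O\beta^*})\bar\Pi_TX\big|\le\frac{3M}\sigma e^{-T/(2M)}\sum_i|v_i\beta_i^*|.\tag{B.3}$$
In the third model, $X=\langle o\odot v,g_\beta\rangle$. Conditioning on $o$ and reflecting along $o\odot v$ gives (B.3) as well.

It remains to show that $|a_{\beta,i}|\ge c|\beta_i^*|$ whenever $\beta_i=0$. Then (B.3) gives Condition 3.6 with $T=CM$.

In the Gaussian mixture, $a_{\beta,i}=\beta_i^*\,\mathbb E\tanh(\langle\beta,\beta^*+e\rangle/\sigma^2)$. Put $\nu=\|\beta^*\|/\sigma\ge\phi$. The argument of $\tanh$ is Gaussian, with mean at least $3\nu^2/4$ and standard deviation at most $5\nu/4$. So the expectation is at least $1/2$ for large $\phi$.

In the mixture of regressions, Gaussian integration by parts gives
$$a_{\beta,i}=\beta_i^*\,\mathbb E\,G(\langle\beta,x\rangle y/\sigma^2),\qquad G(t)=\tanh t+t\,\mathrm{sech}^2t,$$
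and $|G|\le3/2$. For $\phi\ge32$, with probability at least $0.8$ we have
$$|\langle\beta^*,x\rangle|\ge\|\beta^*\|/8,\qquad|\langle\beta-\beta^*,x\rangle|\le\|\beta^*\|/16,\qquad|e|\le\|\beta^*\|/16.$$
On this event the argument of $G$ is at least $4$. Hence $\mathbb EG\ge0.8\tanh4-0.3>0.4$.

In the third model, $a_{\beta,i}=\beta_i^*\,\mathbb E[o_i\sigma^2/\sigma_o^2]$, and the expectation is at least $(1-p)/(1+\xi)$. $\square$
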